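# The minimax-bias S-estimate for regression over (c, γ)-neighborhoods: from the jump function to staircases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over ε-contamination neighborhoods, an S-estimate based on a jump function has minimax bias among residual admissible regression estimates. We ask whether this remains true over (c, γ)-neighborhoods, in which mass γ is added to the model and mass δ = c + γ − 1 is deleted from it. For the normal model without intercept and γ → 0, there is a sharp threshold at $\delta=\frac32\sqrt{2\pi e}\,\gamma^2\log(1/\gamma)$. Below it the jump function is exactly minimax. Above it, as long as $\delta^2\log(1/\gamma)=o(\gamma)$, the jump function is not minimax, and the minimax bias is attained to second order by a staircase with equal steps. The number of steps increases by one as δ passes 1, 5, 14, 30, … times the threshold. Between these transitions, the staircase is asymptotically the only optimal loss for an S-estimate. Over shrinking total variation neighborhoods the optimal loss becomes a linear ramp, and the best jump function loses a factor $\sqrt2$ in bias.

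*AMS subject classifications:* Primary 62F35, Secondary 62J05.

*Key words:* S-estimate, least quantile estimate, residual admissible estimate, minimax bias, total variation, special capacity.

## 1. Introduction.

Many high breakdown regression estimates are obtained by making the absolute residuals small in some sense. Examples are the least median of squares estimate (Rousseeuw, 1984), S-estimates (Rousseeuw and Yohai, 1984) and τ-estimates (Yohai and Zamar, 1988). Over ε-contamination neighborhoods, with elliptical regressors, the best of them in terms of maximum asymptotic bias is known. Martin, Yohai and Zamar (1989) proved that a least quantile estimate, that is, an S-estimate based on a jump function, is minimax among M-estimates with general scale. Yohai and Zamar (1993) extended this to the much larger class of residual admissible estimates. Further maximum bias formulas for these neighborhoods were given by Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007).

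Ando and Kimura (2002a) introduced the (c, γ)-neighborhoods, which include total variation neighborhoods and those of Rieder (1977). Ando and Kimura (2002b) bounded the maximum bias of S-estimates over them, and gave a formula for jump functions at the normal model when $c<1$. Ando and Kimura (2015) extended the bounds to τ- and CM-estimates. These papers evaluate given estimates. To our knowledge, it has not been asked whether the jump function is still the right one to use.

There is reason for doubt. A (c, γ)-neighborhood allows mass $\delta=c+\gamma-1$ to be deleted, and a jump is vulnerable to deletion: a point whose residual barely crosses it changes the loss by the full amount. Dividing the jump into $k$ well separated steps divides this effect by $k$. The price is that the steps no longer all lie where the residual distribution responds most to a bias.

We determine the outcome of this trade-off for the normal model without intercept. Let $C_0=\frac32\sqrt{2\pi e}\approx6.20$.

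- For small γ and $\delta\le(1-\varepsilon)C_0\gamma^2\log(1/\gamma)$, a least quantile estimate is exactly minimax among residual admissible estimates. The same holds for each fixed $\gamma<1/2$ when δ is small enough (Theorem 3.1).
- For $\gamma\to0$ and $\gamma^2\log(1/\gamma)\le\delta=o(\sqrt{\gamma/\log(1/\gamma)})$, we find the first two terms of the minimax bias in that class. They are attained by a staircase whose number of steps changes at the square pyramidal numbers (Theorem 4.1). It follows that $C_0$ is sharp (Corollary 4.1). Away from the transitions, the shape of the optimal loss is asymptotically unique (Theorem 4.2).
- For δ of order $\sqrt{\gamma/\log(1/\gamma)}$, a ramp of fixed width is minimax to first order among S-estimates (Theorem 4.3).

The optimal estimates are tuned to $(c,\gamma)$, as in the ε-contamination theory. Estimates that also use leverage, such as GM-estimates, lie outside the class considered.

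Section 2 fixes the definitions. Section 3 treats the jump function, and Section 4 treats staircases and ramps. The proofs are given in Section 5.

## 2. Preliminaries.

Consider the model $y=\theta_0'x+\text{error}$ with $x\in\mathbb R^p$, where $p\ge1$ is fixed. The error is normal and independent of the centered normal vector $x$. We standardize so that $\theta_0=0$ and the nominal distribution of $(y,x)$ is $H_0=N(0,I_{p+1})$. Write $R_\theta=y-\theta'x$ and $\mu[f]=\int f\,d\mu$.

Throughout, $0<\gamma<1/2$ and $\delta=c+\gamma-1>0$. The (c, γ)-neighborhood is
$$\mathcal P=\{H:\ H(B)\le cH_0(B)+\gamma\ \text{ for all Borel sets }B\}.$$
By Ando and Kimura (2002a), $\mathcal P$ consists of the distributions $cH_0-W+\gamma K$, where $K$ is a probability measure and $0\le W\le cH_0$ has total mass $|W|=\delta$. The limiting case $\delta=0$ is ε-contamination. Total variation corresponds to $\delta=\gamma$, and Rieder's neighborhoods to $\delta\le\gamma$. The maximum asymptotic bias of a functional $T$ is $B_T=\sup_{H\in\mathcal P}\|T(H)\|$.

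Let ν be a probability measure on $(0,\infty)$, let $\rho(v)=\nu((0,|v|))$, and let $\gamma<b<1-\gamma$. The condition on $b$ places γ below the breakdown point $\min(b,1-b)$. The *S-estimate* based on $(\nu,b)$ is any minimizer $T(H)$ of
$$S(\theta,H)=\inf\{s>0:\ H[\rho(R_\theta/s)]\le b\}.$$
Rescaling ν does not change $T$. We call the estimate *normalized* if $H_0[\rho(y)]=b$. The loss ρ is a *jump* if ν is a point mass, a *staircase* if ν is uniform on a finite arithmetic progression, and a *ramp* if ν is uniform on an interval. The jump gives the least quantile estimate $T_b$.

Let $F_{H,\theta}(t)=H(|R_\theta|\le t)$. Following Yohai and Zamar (1993), $T$ is *residual admissible* if there are no $H_n\in\mathcal P$ and $\theta\in\mathbb R^p$ such that, on $(0,\infty)$,
$$F_{H_n,T(H_n)}\to F_1,\qquad F_{H_n,\theta}\to F_2,\qquad F_1<F_2$$
pointwise, with all these functions continuous there. The limits may be substochastic. Let $B^*$ be the infimum of $B_T$ over residual admissible $T$.

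Let φ and Φ be the standard normal density and distribution function. Put $q(t)=t\phi(t)$ and $\kappa=\max q=q(1)=(2\pi e)^{-1/2}$. A bias of norm $r$ lowers the $cH_0$-mass of the residuals in $[-t,t]$ by
$$D(r,t)=2c\left\{\Phi(t)-\Phi\Big(\frac t{\sqrt{1+r^2}}\Big)\right\}=c\int_0^{r^2}q\Big(\frac t{\sqrt{1+v}}\Big)\frac{dv}{1+v}.$$
Hence, for $0\le u\le r$ and uniformly in $t>0$,
$$0\le D(r,t)-D(u,t)\le c\kappa(r^2-u^2),\qquad D(r,t)-D(u,t)=c(r^2-u^2)\{q(t)+O(r^2)\}.\tag{2.1}$$
The function $D(r,\cdot)$ is unimodal, with its maximum $\Delta(r)$ at $t(r)=\{(1+r^{-2})\log(1+r^2)\}^{1/2}$. The function Δ increases continuously from $0$ to $c$. Since $q''(1)=-2\kappa$, as $r\to0$ and $t\to1$ we have
$$q(t)=\kappa\{1-(1+o(1))(t-1)^2\},\qquad D(r,t)=\Delta(r)\{1-(1+o(1))(t-t(r))^2\}.\tag{2.2}$$

For $0\le W\le cH_0$ with $|W|\le\delta$, put
$$\mu_W=a_W(cH_0-W),\qquad a_W=\frac{1-\gamma}{c-|W|}\le1.$$
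Then $\mu_W+\gamma K\in\mathcal P$ for every probability measure $K$. Given θ and β, we write $r=\|\theta\|$, $u=\|\beta\|$, and
$$N_\beta(t)=W(|R_\beta|\le t)-W(|R_\theta|\le t),\qquad \Gamma_\beta(t)=D(r,t)-D(u,t)-N_\beta(t).$$
Then
$$\mu_W(|R_\beta|\le t)-\mu_W(|R_\theta|\le t)=a_W\Gamma_\beta(t).\tag{2.3}$$

**Lemma 2.1** *Let $T$ be an S-estimate and let $\mu=\mu_W$.*

(i) *$T$ is well defined on $\mathcal P$ and residual admissible.*

(ii) *If $H=\mu+\gamma K$, $\theta=T(H)$ and $s=S(\theta,H)$, then for every β*
$$\mu[\rho(R_\theta/s)]\le b\le\mu[\rho(R_\beta/s)]+\gamma.$$

(iii) *If $\|\theta\|>B_T$, there are $s\in(0,\infty)$ and β with $\|\beta\|\le B_T$ such that*
$$\mu[\rho(R_\beta/s)]+\gamma\le b\le\mu[\rho(R_\theta/s)].$$

## 3. The range in which the jump function is minimax.

Define $B_Q$ and $b_Q$ by
$$\Delta(B_Q)=\gamma+\delta,\qquad b_Q=\gamma+2c\{1-\Phi(t(B_Q))\}.$$
Then $\gamma<b_Q<1-\gamma$, because $b_Q+\delta=cH_0(|R_\theta|>t(B_Q))<c$ for $\|\theta\|=B_Q$. Write $T_Q=T_{b_Q}$.

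**Proposition 3.1** *We always have $B_{T_Q}\le B_Q$. For each $M>0$, if γ is small enough and $\delta\le M\gamma$, then $\inf_bB_{T_b}=B_Q$.*

The number $B_Q$ is the upper bound of Ando and Kimura (2002b), minimized over $b$. For $c<1$ the equality corresponds to their Theorem 4.1. We give a separate proof, which includes total variation.

Lower bounds for all residual admissible estimates come from the next two lemmas. The first adapts the argument of Yohai and Zamar (1993) to allow deletion. The second provides deletions at points of high leverage.

**Lemma 3.1** *Let $\|\theta\|=r>0$, $0\le W\le cH_0$ and $|W|<\delta$. If $\Gamma_\beta(t)\le\gamma$ for all $t>0$ and $\|\beta\|<r$, then $B^*\ge r$.*

**Lemma 3.2** *Fix a compact interval $J\subset(0,\infty)$ and $\eta\in(0,1)$. Let $\lambda\to\infty$ and $X=(1-\eta)\sqrt\lambda$. Let $\omega\ge0$ be supported in $J$ with $\|\omega\|_\infty=O(\lambda e^{-\lambda/2})$, and put $\Omega(t)=\int_{-\infty}^t\omega$. For large λ there is a measure $W\le cH_0$ of mass $\int\omega$ such that, for $\theta=(r,0,\dots,0)'$ and all β and $t>0$,*
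$$N_\beta(t)\ge\Omega(t-u(X+2))-\Omega(t-rX).\tag{3.1}$$

**Theorem 3.1** *We have $B_{T_Q}=B^*=B_Q$ in each of the following cases.*

(i) *$\gamma\in(0,1/2)$ is fixed and δ is sufficiently small.*

(ii) *$\varepsilon\in(0,1)$ is fixed, γ is sufficiently small, and $\delta\le(1-\varepsilon)C_0\gamma^2\log(1/\gamma)$, where $C_0=3/(2\kappa)=\frac32\sqrt{2\pi e}$.*

## 4. The minimax-bias staircase.

We now consider sequences of neighborhoods satisfying the following condition. Smaller values of δ are covered by Theorem 3.1.

**A.** $\gamma\to0$, $\ \delta\ge\gamma^2\log(1/\gamma)$, and $\delta^2\log(1/\gamma)/\gamma\to0$.

Put
$$\Lambda=\frac13\log\frac1{\gamma\delta^4},\qquad L=\sqrt{\frac{\gamma\Lambda}\kappa},\qquad \tau=\frac{2\delta}{\gamma L^2},\qquad P_j=1^2+\dots+j^2\quad(P_0=0).$$
Informally, $L$ is the largest distance by which the minimax bias moves a set of residuals heavy enough to absorb the deletion. Define $k$ by $P_{k-1}<\tau\le P_k$, and put
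$$h=kL,\qquad \mathcal E=\frac\delta k+\frac{\gamma L^2(k^2-1)}{12}=\min_{j\ge1}\left\{\frac\delta j+\frac{\gamma L^2(j^2-1)}{12}\right\}.\tag{4.1}$$
The last equality holds because the expression in braces increases by $\gamma L^2(P_j-\tau)/\{2j(j+1)\}$ from $j$ to $j+1$.

Let $d=(1+h)L$. Let $T^*$ be the normalized S-estimate for which ν is uniform on the points
$$t_i=1+\Big(i-\frac{k+1}2\Big)d,\qquad i=1,\dots,k.$$
Its constant $b$ tends to $2\{1-\Phi(1)\}\approx0.317$.

The least favorable deletion is built from the next lemma, a continuous form of the familiar duality between covering and packing by intervals.

**Lemma 4.1** *Let $f(t)=a-\alpha(t-t_*)^2$, where $a,\alpha>0$. Let $\ell>0$ and $w=\sqrt{a/\alpha}$. There is $\omega\ge0$, supported in $[t_*-w,t_*+w]$, such that*
$$\int_{t-\ell}^t\omega\ge f_+(t)\ \text{ for all }t,\qquad \int\omega=\max_{j\ge1}j\Big\{a-\frac{\alpha\ell^2(j^2-1)}{12}\Big\},\qquad\|\omega\|_\infty\le\frac{2a}w+\frac{4a}\ell.$$

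**Theorem 4.1** *Assume* A. *Then*
$$\kappa (B^*)^2=\gamma+(1+o(1))\mathcal E\qquad\text{and}\qquad\kappa B_{T^*}^2=\gamma+(1+o(1))\mathcal E.$$
*If $\tau\to\infty$, the second relation also holds for the normalized S-estimate based on the ramp over $[1-kd/2,\,1+kd/2]$.*

**Corollary 4.1** *Assume* A.

(i) *If $\delta\ge(1+\varepsilon)C_0\gamma^2\log(1/\gamma)$ for a fixed $\varepsilon>0$, then eventually $B_{T^*}<\inf_bB_{T_b}$. Thus no least quantile estimate is minimax, even among S-estimates.*

(ii) *If $\delta/\gamma\to M\in(0,\infty)$, then $\inf_bB_{T_b}/B^*\to\sqrt{1+M}$.*

(iii) *For total variation neighborhoods this ratio tends to $\sqrt2$, and*
$$(B^*)^2=\sqrt{2\pi e}\;\gamma\left[1+\Big(\frac14+o(1)\Big)\Big(60\sqrt{2\pi e}\;\gamma\log\frac1\gamma\Big)^{1/3}\right].$$

If $\delta/\{\gamma^2\log(1/\gamma)\}$ has a finite limit, then $\Lambda\sim3\log(1/\gamma)$ and $\tau\sim\delta/\{C_0\gamma^2\log(1/\gamma)\}$. Table 1 lists the first transitions. Its last row, which equals $3/(2k+1)$, is the optimal cost $\mathcal E$ of deletion relative to its cost δ for the best jump.

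Table 1: Limiting transitions from $k$ to $k+1$ steps as $\gamma\to0$

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\tau=P_k$ | 1 | 5 | 14 | 30 | 55 |
| $\delta/\{\gamma^2\log(1/\gamma)\}$ | 6.2 | 31.0 | 86.8 | 186.0 | 341.0 |
| $\mathcal E/\delta$ | 1 | 3/5 | 3/7 | 1/3 | 3/11 |

To show that these shapes are necessary, we need a lower bound adapted to an individual S-estimate.

**Lemma 4.2** *Let $\gamma,\delta\to0$, and let $T$ be a normalized S-estimate, which may depend on $(c,\gamma)$. Suppose $B_T<r=\|\theta\|=O(\sqrt\gamma)$, $0\le W\le cH_0$ and $|W|\le\delta$. Then there are β with $\|\beta\|<r$ and $s=1+O(\gamma+\delta)$ such that*
$$\int\Gamma_\beta(st)\,\nu(dt)\ge\gamma.$$

**Theorem 4.2** *Assume* A. *Let $T$ be any sequence of normalized S-estimates with $\kappa B_T^2\le\gamma+(1+o(1))\mathcal E$.*

(i) *If $\tau\to\tau_0\in(P_{k-1},P_k)$ for a fixed $k$, then the law of $(t-1)/L$ under ν converges weakly to the uniform distribution on $\{i-(k+1)/2:\ i=1,\dots,k\}$.*

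(ii) *If $\tau\to\infty$, then the law of $(t-1)/h$ under ν converges weakly to the uniform distribution on $[-1/2,1/2]$.*

**Remark 4.1** The proof reduces the choice of ν to minimizing a second moment plus a multiple of a concentration function. The sharp inequality between these two quantities is due to Lévy (1937); see Foley, Hill and Spruill (1990). We derive the form we need from Lemma 4.1.

At the upper boundary of A, deletion affects the leading term of the bias. For $l>0$ let
$$A(l)=\max_{a\ge0}\frac1l\int_a^{a+l}q=\max_{a\ge0}\frac{\phi(a)-\phi(a+l)}l.$$

**Theorem 4.3** *Let $\gamma,\delta\to0$ with $\delta\sqrt{2\log(1/\delta)/\gamma}\to z\in(0,\infty)$. Then*
$$\frac1{\sqrt\gamma}\inf_{\text{S-estimates }T}B_T\ \longrightarrow\ \min_{l>0}\left\{\frac1{\sqrt{A(l)}}+\frac z{2lA(l)}\right\}.$$
*The limit is attained by the normalized S-estimate based on the ramp over $[a,a+l]$, with $l$ and $a$ optimal in these formulas.*

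**Remark 4.2** As $z\to\infty$, we have $l\to\infty$ and $a\to0$, so $l\rho(v)\to|v|$. The optimal losses therefore lead from least quantile regression, through staircases and ramps, toward least absolute deviations. We do not claim that Theorem 4.3 extends to all residual admissible estimates.

## 5. Proofs.

We write $g(s)=H_0[\rho(y/s)]$ and use the identity $\mu[\rho(R_\theta/s)]=\int\mu(|R_\theta|>st)\,\nu(dt)$. For $\mu\le cH_0$, this quantity is continuous in $(\theta,s)$. Unless θ is the value of an estimate, we take $\theta=(r,0,\dots,0)'$.

As in Martin, Yohai and Zamar (1989), we use contamination of increasing leverage that fits θ exactly. Let $K_n$ be the law of $(n\theta'\xi,n\xi)$, where $\xi\sim N(0,I_p)$. Under $K_n$ we have $R_\theta=0$, while $|R_{\beta_n}|\to\infty$ in probability whenever $\beta_n\to\beta\ne\theta$.

**Proof of Lemma 2.1** (i) For $H\in\mathcal P$,
$$H(|R_\theta|\le t)\le\gamma+ct/\sqrt{1+r^2},\qquad H(|y|>t)\le\gamma+2c\{1-\Phi(t)\}.$$
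Since $\gamma<b<1-\gamma$, there are $s_0,s_1\in(0,\infty)$, independent of $H$, with $S(\theta,H)\ge s_0\sqrt{1+r^2}$ and $S(0,H)\le s_1$. By Fatou's lemma, $H[\rho(R_\theta/s)]$ is lower semicontinuous in $(\theta,s)$. Hence a minimizer exists, its scale $s$ lies in $[s_0,s_1]$, and
$$H[\rho(R_{T(H)}/s)]\le b<H[\rho(R_\beta/s')]\qquad\text{for all }\beta\text{ and all }s'<s.\tag{5.1}$$

Suppose that $H_n,\theta,F_1,F_2$ violate residual admissibility. Pass to a subsequence along which the minimal scales converge to some $s$. The functions $g_i(v)=\int\{1-F_i(vt)\}\nu(dt)$ are continuous, and (5.1) gives $g_1(s'')\le b\le g_2(s')$ for $s'<s<s''$. Thus $g_1(s)\le g_2(s)$, which contradicts $F_1<F_2$.

(ii) Use $0\le\rho\le1$ in (5.1), and let $s'\uparrow s$.

(iii) Apply (5.1) to $H_n=\mu+\gamma K_n$, with θ as the competitor. Take limits along a subsequence on which $T(H_n)\to\beta$ and the minimal scales converge. Here $\beta\ne\theta$ because $\|\beta\|\le B_T$. □

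**Proof of Proposition 3.1** Take ν to be the unit mass at 1. Let $t_0=t(B_Q)$ and apply Lemma 2.1(ii) to $T_Q$ with $\beta=0$. The second inequality gives $s\le t_0$. The first then gives $cH_0(|R_\theta|>t_0)\le b_Q+\delta$. This says that $D(r,t_0)\le\gamma+\delta=D(B_Q,t_0)$, so $r\le B_Q$.

Now let $\delta\le M\gamma$, and fix $b$ and $r$ with $\gamma<\Delta(r)<\gamma+\delta$. We show that $B_{T_b}\ge r$. Put $m(t)=(D(r,t)-\gamma)_+<\delta$. By (2.1), for small γ there are $\eta\in(0,1)$ and a compact $J\subset(0,\infty)$, depending only on $M$, such that $m(t)\le D(\eta r,t)$ for all $t$, and $m=0$ outside $J$. Let
$$E_t=\{y>0,\ y+\eta r\|x\|\le t<y-rx_1\}.$$
Consider the set of $x$ with $\|x\|\le1$ and $-x_1-\eta\|x\|\ge(1-\eta)/2$. It has positive measure, and for $x$ in it the range of $y$ has length at least $r(1-\eta)/2$. Hence $H_0(E_t)$ is at least a constant times $r$, uniformly in $t\in J$. Since $m(t)=O(r^2)$, we have $W_t=m(t)H_0(\,\cdot\mid E_t)\le cH_0/2$ for small γ.

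Write $\mu_t$ and $a_t<1$ for $\mu_{W_t}$ and $a_{W_t}$. The function $t\mapsto\mu_t(|y|>t)=2ca_t\{1-\Phi(t)\}$ is continuous, with limits $1-\gamma$ and $0$. Choose $t$ at which it equals $b-\gamma$. Then
$$\mu_t(|R_\beta|>t)=b-\gamma+a_t\{D(u,t)-W_t(|R_\beta|>t)\}.$$
The term $W_t(|R_\beta|>t)$ vanishes if $u\le\eta r$, and it is at most $m(t)\le D(u,t)$ otherwise. So $\mu_t(|R_\beta|>t)\ge b-\gamma$ for all β. For $\beta=\theta$ the term equals $m(t)$, so $\mu_t(|R_\theta|>t)<b$.

If $B_{T_b}<r$, Lemma 2.1(iii) gives $s$ and β with $\mu_t(|R_\theta|>s)\ge b$ and $\mu_t(|R_\beta|>s)\le b-\gamma$. The first inequality forces $s<t$. The second is then impossible, because $\mu_t$ has a positive density. Finally let $r\uparrow B_Q$. □

**Proof of Lemma 3.1** Suppose that $B_T<r$, and let $H_n=\mu_W+\gamma K_n$. Along a subsequence, $T(H_n)\to\beta$ with $\|\beta\|<r$. Then
$$F_{H_n,T(H_n)}(t)\to\mu_W(|R_\beta|\le t),\qquad F_{H_n,\theta}(t)=\mu_W(|R_\theta|\le t)+\gamma,$$
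and all these functions are continuous on $(0,\infty)$. Since $a_W<1$, (2.3) shows that the first limit is strictly below the second everywhere. Thus $T$ is not residual admissible. □

**Proof of Lemma 3.2** Let $G_0=N(0,I_p)$ and
$$\Xi=\Big\{x:\ -X-1\le x_1\le-X,\ \sum_{j\ge2}x_j^2\le1\Big\},\qquad W(dy,dx)=\omega(y)\,dy\;G_0(dx\mid\Xi).$$
The probability $G_0(\Xi)$ is at least a constant times $e^{-X^2/2}/X$, which is of larger order than $\|\omega\|_\infty$. Also φ is bounded below on $J$. Hence $W\le cH_0$ for large λ. On the support of $W$ we have $R_\theta\ge y+rX$ and $|R_\beta|\le y+u(X+2)$. This gives (3.1). □

**Proof of Theorem 3.1** We have $B^*\le B_{T_Q}\le B_Q$. It is therefore enough to verify the hypothesis of Lemma 3.1, with $|W|=m$, for every $r$ such that $\Delta(r)=\gamma+m$ and $0<m<\delta$.

(i) As $\delta\to0$, all such $r$ tend to a limit $r_0>0$. Put $t_0=t(r_0)$. For small δ, the set $\{t:D(r,t)>\gamma\}$ lies in $[t_0/2,2t_0]$. Let $W=mH_0(\,\cdot\mid E)$, where
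$$E=\{|y|\le t_0/4,\ \|x\|\le4t_0/r_0,\ x_1\le-3t_0/r_0\}.$$
For small δ we have $W\le cH_0$, and $R_\theta>2t_0$ on $E$.

If $u\le r_0/16$, then $|R_\beta|\le t_0/2$ on $E$. So $N_\beta\ge0$ everywhere and $N_\beta=m$ on $[t_0/2,2t_0]$, which gives $\Gamma_\beta\le\gamma$. If $u>r_0/16$, then
$$\Gamma_\beta(t)\le\sup_t\{D(r,t)-D(r_0/16,t)\}+m,$$
and the right side has a limit strictly below γ as $\delta\to0$.

(ii) Here $\kappa r^2\sim\gamma$, uniformly in δ and $m$. Choose $\eta>0$ with $(1-\eta)^5>1-\varepsilon$, and put
$$\lambda=3\log(1/\gamma),\quad X=(1-\eta)\sqrt\lambda,\quad \ell=rX,\quad w=(1-\eta)\ell/\sqrt2,\quad v=\{t-t(r)\}/w.$$
Since $\gamma w^2\sim(1-\eta)^4C_0\gamma^2\log(1/\gamma)$, we have $m\le(1-\eta)\gamma w^2$ for small γ. By (2.2) and unimodality,
$$D(r,t)\le\gamma+m(1-v^2)_+\qquad\text{for all }t>0.\tag{5.2}$$
Let $\omega/m$ be the density of $t(r)-\eta\ell-w\sqrt U$, where $U$ is uniform on $(0,1)$. Then $\|\omega\|_\infty=2m/w=O(\sqrt\lambda\,e^{-\lambda/2})$, so Lemma 3.2 provides $W$.

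If $u\le\eta r/2$, then $u(X+2)\le\eta\ell$. By (3.1) and the inequality $\sqrt U+\sqrt{1-U}\le\sqrt2$,
$$N_\beta(t)\ge m\Pr\big(-\sqrt U\le v<\sqrt2-\sqrt U\big)\ge m\Pr\big(-\sqrt U\le v<\sqrt{1-U}\big)=m(1-v^2)_+.$$
Together with (5.2), this gives $\Gamma_\beta\le\gamma$. If $\eta r/2<u<r$, then (2.1) gives $\Gamma_\beta\le c\kappa r^2(1-\eta^2/4)+m<\gamma$ for small γ. □

**Proof of Lemma 4.1** Call a set ℓ-separated if its points are at least ℓ apart. Let $\Omega(t)$ be the supremum of $\sum_if_+(v_i)$ over finite ℓ-separated sets $\{v_i\}\subset(-\infty,t]$. Then Ω is nondecreasing, vanishes to the left of $t_*-w$, and is constant to the right of $t_*+w$. Adding the point $t$ to a set shows that $\Omega(t)\ge\Omega(t-\ell)+f_+(t)$.

An ℓ-separated set has at most $1+2w/\ell$ points at which $f>0$, and $f_+$ has Lipschitz constant $2a/w$. Translating sets to the left shows that Ω has Lipschitz constant at most $2a/w+4a/\ell$. Take $\omega=\Omega'$.

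Finally, any $j$ points that are ℓ-separated satisfy
$$\sum_i(v_i-t_*)^2\ge\frac1j\sum_{i<i'}(v_i-v_{i'})^2\ge\frac{\ell^2j(j^2-1)}{12},\tag{5.3}$$
with equality exactly for the progression of step ℓ centered at $t_*$. This determines $\Omega(\infty)$. □

**Proof of Theorem 4.1** Under A we eventually have $\log(1/\gamma)\le\Lambda\le3\log(1/\gamma)$, so τ is bounded away from zero and $k^3\asymp\tau$. Substitution gives
$$h^6\asymp\frac{\delta^2\Lambda}\gamma\to0,\qquad\mathcal E\asymp\frac\delta k\asymp\gamma h^2,\qquad\gamma+\delta=o(h^2),\qquad\frac{\mathcal E}L\asymp\Lambda^{-1/6}e^{-\Lambda/2}.\tag{5.4}$$
By (2.1), for $r=O(\sqrt\gamma)$,
$$D(r,t)=r^2q(t)+o(\mathcal E)\qquad\text{uniformly in }t.\tag{5.5}$$

*Upper bound.* Let $H=cH_0-W+\gamma K\in\mathcal P$, $\theta=T^*(H)$ and $s=S(\theta,H)$. All estimates below are uniform in $H$. Lemma 2.1(ii) with $\beta=0$ gives
$$cg(s)-\delta\le b=g(1)\le cg(s)+\gamma.$$
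Since $g$ is decreasing, with derivative bounded away from zero near 1, we get $s=1+O(\gamma+\delta)$. The same lemma gives
$$\int D(r,st)\,\nu(dt)\le\gamma+\frac1kW[n],\qquad n=\#\{i:\ |y|\le st_i<|R_\theta|\}.\tag{5.6}$$
As $n\le k$, the right side tends to zero. So $r\to0$, and the left side is $(1+o(1))\kappa r^2$.

We may assume $r>0$. Put $Z=\theta'x/r$, which is standard normal under $H_0$. We use the bound $H_0[(|Z|-v)_+]\le2\phi(v)/v^2$. With $v=\sqrt{2\log(1/\delta)}$ it gives
$$W[|Z|]\le\delta v+cH_0[(|Z|-v)_+]\le(1+o(1))\,\delta\sqrt{2\log(1/\delta)}.\tag{5.7}$$
Since $n\le1+r|Z|/(sd)$, the right side of (5.6) is at most $\gamma+O(\mathcal E)(1+r/\sqrt\gamma)$. Hence $r=O(\sqrt\gamma)$. By (2.2) and (5.5), it follows that $\kappa r^2\le\gamma\{1+O(h^2)\}$. The factor $1+h$ in $d$ now ensures that $sd/r\ge\sqrt\Lambda$ eventually.

We can thus sharpen the bound on $W[n]$. We have
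$$(n-1)_+=\sum_{i<k}\mathbf 1\{|y|\le st_i,\ |R_\theta|>st_{i+1}\}.$$
Given $x$, each of these events confines $|y|$ to an interval of length $(r|Z|-sd)_+$, and the density of $|y|$ under $H_0$ is less than 1. Each event therefore has $H_0$-probability at most $re^{-\Lambda/2}/\Lambda$, which is $o(\mathcal E)$ by (5.4). Consequently
$$\frac1kW[n]\le\frac\delta k+\frac ckH_0[(n-1)_+]\le\frac\delta k+o(\mathcal E).$$
On the other hand, (2.2) gives $\int q(st)\,\nu(dt)=\kappa\{1-L^2(k^2-1)/12+o(h^2)\}$. Inserting both relations in (5.6), we obtain $\kappa r^2\le\gamma+\mathcal E+o(\mathcal E)$.

The measure ν of the ramp is an average of translates of the staircase measure, and the bounds on $W[n]$ hold for every translate. Its variance is $k^2d^2/12$, which equals $L^2(k^2-1)/12+o(h^2)$ when $k\to\infty$. So the same proof applies.

*Lower bound.* We first record a consequence of Lemma 3.2. Suppose that $\kappa r^2\sim\gamma$, that ω is supported in $[3/4,5/4]$, and that $\|\omega\|_\infty=O(\mathcal E/L)$. By (5.4), the lemma applies with $\lambda=\Lambda$. We claim that, with $\ell=rX$,
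$$D(u,t)+N_\beta(t)\ge\Omega(t)-\Omega(t-\ell)-o(\mathcal E)\qquad\text{uniformly in }u\le r\text{ and }t>0.\tag{5.8}$$
For $t\notin[1/2,2]$ this follows from (3.1), because $\Omega(t-u(X+2))=\Omega(t)$. For $t\in[1/2,2]$ we have $D(u,t)\ge c_1u^2$ with a constant $c_1>0$, and
$$c_1u^2-u(X+2)\|\omega\|_\infty\ge-\frac{(X+2)^2\|\omega\|_\infty^2}{4c_1}=-O(\mathcal E^2/\gamma)=-o(\mathcal E).$$
This proves (5.8).

Fix $\eta\in(0,1)$, and define $r$ and $f$ by
$$\kappa r^2=\gamma+(1-\eta)^4\mathcal E,\qquad f(t)=(1-\eta)^3\mathcal E-(1-\eta)\gamma(t-1)^2.$$
Let $X=(1-\eta)\sqrt\Lambda$, so that $\ell=rX\ge(1-\eta)L$. Take ω from Lemma 4.1. Here $w\asymp h$, so the support of ω shrinks to $\{1\}$ and $\|\omega\|_\infty=O(\mathcal E/L)$. By (4.1),
$$\int\omega\le(1-\eta)^3\max_{j\ge1}j\Big\{\mathcal E-\frac{\gamma L^2(j^2-1)}{12}\Big\}=(1-\eta)^3\delta<\delta.$$
By (2.2) and the unimodality of $q$, eventually
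$$r^2q(t)\le\gamma+f_+(t)-\eta(1-\eta)^3\mathcal E\qquad\text{for all }t>0.$$
Combining this with (5.5), (5.8) and $\Omega(t)-\Omega(t-\ell)\ge f_+(t)$, we obtain
$$\Gamma_\beta(t)\le\gamma-\eta(1-\eta)^3\mathcal E+o(\mathcal E)\le\gamma.$$
Lemma 3.1 yields $B^*\ge r$. Since η is arbitrary and $B^*\le B_{T^*}$, the theorem follows. □

**Proof of Corollary 4.1** If $\delta\le M\gamma$, then Proposition 3.1 and (2.1) give
$$\kappa\inf_bB_{T_b}^2=\gamma+\delta+O(\gamma^2)=\gamma+(1+o(1))\delta.$$
Since $\mathcal E=o(\gamma)$, this proves (ii).

In (i), the bound $\Lambda\le3\log(1/\gamma)$ gives $\tau\ge1+\varepsilon$. Taking $j=2$ in (4.1), we get $\mathcal E\le\frac\delta2\{1+(1+\varepsilon)^{-1}\}$. This proves (i) when $\delta\le\gamma$. When $\delta>\gamma$, the neighborhood contains the total variation neighborhood of radius γ. Then $\kappa\inf_bB_{T_b}^2\ge(2-o(1))\gamma$, while $\kappa B_{T^*}^2\sim\gamma$.

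If $\tau\to\infty$, then $k^3\sim3\tau$, so
$$h^3\sim6\delta L/\gamma,\qquad\mathcal E\sim\gamma h^2/4.\tag{5.9}$$
For $\delta=\gamma$ we have $\Lambda=\frac53\log(1/\gamma)$ and $h^6\sim60\gamma\log(1/\gamma)/\kappa$. This gives (iii). □

**Proof of Lemma 4.2** Take $s$ and β from Lemma 2.1(iii). The integral inequality follows from (2.3) and $a_W\le1$. Since $cH_0-\mu_W$ is a measure of mass δ, we also have
$$cg(s)-\delta+\gamma\le b\le cg(s)+\Delta(r).$$
Thus $g(s)-g(1)=O(\gamma+\delta)$.

Let $s'$ be the scale obtained in this way for $W=0$. Then $\int D(r,s't)\,\nu(dt)\ge\gamma$, so $\int q(s't)\,\nu(dt)$ is bounded away from zero by (2.1). Now
$$-\frac{dg(s)}{d\log s}=2\int q(st)\,\nu(dt),$$
and the right side is Lipschitz in $\log s$, uniformly in ν. It is therefore bounded away from zero on an interval of fixed length around $\log s'$. As $g$ is monotone, both $\log(1/s')$ and $\log(s/s')$ are $O(\gamma+\delta)$. □

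**Proof of Theorem 4.2** Choose $r>B_T$ with $\kappa r^2=\gamma+(1+o(1))\mathcal E$. Fix $\eta\in(0,1)$ and a continuous probability density ψ with compact support. Put $\omega(y)=\delta h^{-1}\psi((y-1)/h)$. Then $\|\omega\|_\infty=O(\mathcal E/L)$, so (5.8) holds with $\ell\sim(1-\eta)L$. By Lemma 4.2 and (5.5), for some $s=1+o(h)$,
$$r^2\int\{\kappa-q(st)\}\,\nu(dt)+\int\{\Omega(st)-\Omega(st-\ell)\}\,\nu(dt)\le(1+o(1))\mathcal E.\tag{5.10}$$
The function $\kappa-q(t)$ is at least a constant times $\min\{(t-1)^2,1\}$. Hence the laws of $(t-1)/h$ under ν are tight. It suffices to identify every subsequential limit.

(i) Let π be a limit of the laws of $(t-1)/L$. Put $V=\int v^2\,\pi(dv)$ and $Q=\sup_a\pi((a,a+1))$. Divide (5.10) by $\gamma L^2$, and apply (2.2) and Fatou's lemma to the first term. The second term converges to
$$\frac{\tau_0}2\int k^{-1}\psi(a/k)\,\pi((a,a+1-\eta))\,da.$$
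Taking the supremum over ψ and η gives
$$V+\frac{\tau_0}2Q\le\frac{\tau_0}{2k}+\frac{k^2-1}{12}.\tag{5.11}$$

For any $\tau_1\in(P_{k-1},P_k)$, apply Lemma 4.1 with $\ell=1$ to $f(v)=\tau_1/(2k)+(k^2-1)/12-v^2$. The resulting function $\omega_1$ has integral $\tau_1/2$. Hence
$$\frac{\tau_1}{2k}+\frac{k^2-1}{12}-V=\int f\,d\pi\le\int\omega_1(a)\,\pi((a,a+1))\,da\le\frac{\tau_1}2Q.$$
Comparison with (5.11) gives $(\tau_1-\tau_0)(Q-1/k)\ge0$. Since $\tau_1$ may lie on either side of $\tau_0$, we get $Q=1/k$, and then $V\le(k^2-1)/12$.

Let χ be the right-continuous quantile function of π. If $v'-v>1/k$, then $[\chi(v),\chi(v')]$ has mass greater than $Q$, so its length is at least 1. By right continuity, $\chi(v+1/k)-\chi(v)\ge1$. Therefore (5.3) gives
$$V=\int_0^{1/k}\sum_{i=0}^{k-1}\chi(v+i/k)^2\,dv\ge\frac{k^2-1}{12}.$$
Equality must hold. The equality case of (5.3) identifies π as the stated distribution.

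(ii) Let π be a limit of the laws of $(t-1)/h$, with second moment $V$. Now $\ell/h\to0$. Dividing (5.10) by $\gamma h^2$ and using (5.9), we obtain
$$V+\frac{1-\eta}6\int\psi\,d\pi\le\frac14$$
for all ψ and η. Thus π has a bounded density, whose essential supremum $Q$ satisfies $V+Q/6\le1/4$.

A density bounded by $Q$ has $V\ge1/(12Q^2)$, with equality only for the centered uniform density. Moreover $1/(12Q^2)+Q/6\ge1/4$, with equality only for $Q=1$. Hence π is uniform on $[-1/2,1/2]$. □

**Proof of Theorem 4.3** The minimum exists, since the expression in braces is continuous and tends to infinity as $l\to0$ and as $l\to\infty$.

For the upper bound, take the optimal ramp and put $A=A(l)$. Let $\theta=T(H)$ with $H\in\mathcal P$. As in the proof of Theorem 4.1, $s\to1$ and $r\to0$, uniformly in $H$. The function ρ has Lipschitz constant $1/l$. Lemma 2.1(ii) with $\beta=(u/r)\theta$, together with (2.1) and (5.7), gives
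$$(A+o(1))(r^2-u^2)\le\gamma+(1+o(1))(r-u)\,z\sqrt\gamma/l,\qquad0\le u\le r.$$
If $r>\sqrt{\gamma/A}$, choose $u=r-\sqrt{\gamma/A}$. This yields $r/\sqrt\gamma\le A^{-1/2}+z/(2lA)+o(1)$.

For the lower bound, suppose that normalized S-estimates satisfy $B_T<r=\bar r\sqrt\gamma$ along a sequence, with $\bar r$ fixed. Pass to a subsequence along which ν converges vaguely on $(0,\infty)$ to a subprobability measure $\nu_\infty$. Put $\bar A=\int q\,d\nu_\infty$.

Let ψ be a continuous probability density with compact support in $(0,\infty)$. Apply Lemma 3.2 with $\omega=\delta\psi$ and $\lambda=2\log(1/\delta)$. Since $rX\to0$, (3.1) gives
$$N_\beta(t)/\gamma\ge(\bar r-u/\sqrt\gamma)(1-\eta)z\,\psi(t)-o(1),$$
uniformly in $t$ and $u\le r$. Take limits in Lemma 4.2 along a further subsequence on which $\bar r-u/\sqrt\gamma\to v\in[0,\bar r]$. We obtain
$$v(2\bar r-v)\bar A-v(1-\eta)z\int\psi\,d\nu_\infty\ge1.$$
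Thus $\bar A>0$ and $v>0$. Since $v\bar A+1/v\ge2\sqrt{\bar A}$,
$$2\bar r\bar A\ge2\sqrt{\bar A}+(1-\eta)z\int\psi\,d\nu_\infty.$$
As ψ and η are arbitrary, $\nu_\infty$ has a bounded density. Write its essential supremum as $1/l$. Then $\bar r\ge\bar A^{-1/2}+z/(2l\bar A)$.

Finally, $q$ is unimodal, and $\nu_\infty$ has mass at most 1 and density at most $1/l$. Hence $\bar A\le A(l)$, which proves the lower bound. □

## References

Ando, M. and Kimura, M. (2002a). A characterization of the neighborhoods defined by certain special capacities and their applications to bias-robustness of estimates. Technical Report NANZAN-TR-2001-01, Nanzan Academic Society.

Ando, M. and Kimura, M. (2002b). The maximum asymptotic bias of S-estimates for regression over the neighborhoods defined by certain special capacities. Technical Report NANZAN-TR-2001-02, Nanzan Academic Society.

Ando, M. and Kimura, M. (2015). The maximum asymptotic bias of robust regression estimates over (c, γ)-contamination neighborhoods. Technical Report NANZAN-TR-2014-01, Nanzan Academic Society.

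Berrendero, J.R., Mendes, B.V.M. and Tyler, D.E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.*, **35**, 13–40.

Berrendero, J.R. and Zamar, R.H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.*, **29**, 224–251.

Foley, R.D., Hill, T.P. and Spruill, M.C. (1990). A generalization of Lévy's concentration-variance inequality. *Probab. Theory Related Fields*, **86**, 53–62.

Lévy, P. (1937). *Théorie de l'addition des variables aléatoires.* Gauthier-Villars, Paris.

Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989). Min-max bias robust regression. *Ann. Statist.*, **17**, 1608–1630.

Rieder, H. (1977). Least favorable pairs for special capacities. *Ann. Statist.*, **5**, 909–921.

Rousseeuw, P.J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, **79**, 871–880.

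Rousseeuw, P.J. and Yohai, V.J. (1984). Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis.* Lecture Notes in Statistics, **26**, 256–272, Springer, New York.

Yohai, V.J. and Zamar, R.H. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. *J. Amer. Statist. Assoc.*, **83**, 406–413.

Yohai, V.J. and Zamar, R.H. (1993). A minimax-bias property of the least α-quantile estimates. *Ann. Statist.*, **21**, 1824–1842.
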